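# On the testability of buffered double autoregressive time series models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buffered models explain a time series by a regime that is remembered while a delayed observation stays in a buffer zone. We determine when data can separate this explanation from threshold nonlinearity with finite memory. The null hypothesis consists of all Markov chains of a given order whose transition density is bounded and Lipschitz, with a given constant, except that it may depend arbitrarily on a set $A$ of threshold lags. The alternative is a stable buffered double autoregressive (BDAR) process with a smooth positive error density, distinct regimes, a buffer zone of positive width and a delay in $A$. The answer depends on the greatest common divisor of the differences between the threshold lags. If this divisor is not one, a test with finite-sample level is consistent against every such alternative. If it is one, and the constant is large enough for the given alternative, no test has power above its size at any sample size. Thus thresholds at lags 1 and 2 can imitate a buffer zone, while thresholds at lags 1 and 3 cannot. With a single threshold lag and a jump between the regimes, the detection boundary for the width of the buffer zone is $1/n$. For Gaussian BDAR processes, the imitation can be carried out asymptotically by nonlinear autoregressions with Gaussian noise of variance of order $1/\log n$.

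*Some key words:* Buffered threshold model; Double autoregressive model; Hysteresis; Markov hypothesis; Testability.

## 1 Introduction

A buffer zone gives a switching system a memory. Suppose that a central bank tightens its policy when inflation rises above $r_U$ and eases it only when inflation falls below $r_L$. For values in between, the current policy depends on which boundary was crossed last, however long ago. An analyst who fits such a model will meet an objection. The bank might look only at the last few figures, through a more complicated rule with several thresholds. Can the data refute this objection?

The buffered mechanism was developed for autoregressions by Zhu, Yu and Li (2014) and Li, Guan, Li and Yu (2015). Liu (2018) combined it with conditional heteroscedasticity in the BDAR model, which contains the threshold double autoregression of Li, Ling and Zhang (2016). He derived the limit theory of the quasi-maximum likelihood estimator and pointed to the lack of tests for such models.

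Estimation does not answer the objection. In a recent Bayesian simulation study of range models, the fitted buffer zones were about equally wide whether or not the data had one (arXiv:2612.23520). The available tests address other null hypotheses. Zhu, Yu and Li (2014) test linearity, and Ma, Li and Tong (2025) compare two parametric switching rules for counts. Hughes Hallett and Piscitelli (2002) consider the related problem of separating hysteresis from nonlinearity in economics. General tests of the Markov property (Aït-Sahalia, Fan and Jiang, 2010; Chen and Hong, 2012; Zhou, Shi, Li and Yao, 2023) estimate conditional laws under regularity conditions in the lagged values, which unrestricted threshold models do not satisfy.

Some restriction on the null is needed. Shah and Peters (2020) showed that conditional independence is untestable, by hiding one variable in the trailing digits of another; see also Boeken, Skapinakis, Genin and Mooij (2026). In a time series driven by smooth noise, however, nothing can be written in the trailing digits of an observation. One might therefore expect smooth noise to restore testability.

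This paper shows exactly when it does. Let $A$ be the set of lags on which the null model may depend without restriction, and let $g(A)$ be the greatest common divisor of their differences. Under the smoothness and stability assumptions of Section 2, a buffer zone with delay in $A$ is testable for every value of the smoothness constant if and only if $g(A)\ne1$. When $g(A)=1$, the trailing digits can serve as secret keys, and a Markov chain can pass the regime from one period to the next in encrypted form. When $g(A)\neq1$, neighbouring periods cannot share keys, and this leaves a detectable constraint on the predictive densities. To our knowledge, neither half of this criterion was known.

Section 2 defines the models. Section 3 gives two tests and the detection boundary for one threshold lag. Section 4 contains the impossibility results, and Section 5 discusses an example and the scope of the results. The proofs are in the Appendix.

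## 2 Buffered models and their threshold competitors

Fix an integer $q$ and write $X_t=(y_{t-1},\dots,y_{t-q})$. The BDAR model of order $p\le q$ and delay $d\le q$ is

$$
y_t=\mu_{R_t}(X_t)+s_{R_t}(X_t)\varepsilon_t,\qquad
R_t=\begin{cases}1,& y_{t-d}\le r_L,\\ 0,& y_{t-d}>r_U,\\ R_{t-1},&\text{otherwise},\end{cases}
\tag{2.1}
$$

where

$$
\mu_i(x)=\phi_{i0}+\sum_{j=1}^p\phi_{ij}x_j,\qquad s_i^2(x)=\alpha_{i0}+\sum_{j=1}^p\alpha_{ij}x_j^2,
$$

with $\alpha_{i0}>0$ and $\alpha_{ij}\ge0$. The errors are i.i.d. and independent of the past, with mean zero, variance one and density $f$. Regime $i$ has the conditional density

$$
\kappa_i(y\mid x)=\frac1{s_i(x)}f\Big(\frac{y-\mu_i(x)}{s_i(x)}\Big).
$$

We call the model *proper* if $r_L<r_U$ and the two regimes differ in at least one coefficient.

**Assumption 1.** The density $f$ is positive and continuously differentiable, $\sup_z(1+|z|)|f'(z)|<\infty$, and $\int(1+z^2)|f'(z)|\,dz<\infty$.

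**Assumption 2.** There are $\tau\in(0,2]$ and $c_0,\dots,c_q\ge0$ with $c_1+\dots+c_q<1$ such that

$$
\int|y|^\tau\kappa_i(y\mid x)\,dy\le c_0+\sum_{j=1}^qc_j|x_j|^\tau,\qquad i=0,1.
\tag{2.2}
$$

Assumption 1 covers normal and standardized Student errors. The function $s_i$ is bounded away from zero, and $\mu_i$ and $s_i$ have bounded gradients. Hence $\kappa_i$ is bounded and Lipschitz in $(y,x)$, and $\int|\partial_y\kappa_i|\,dy$ and $\int|\partial_{x_j}\kappa_i|\,dy$ are bounded in $x$.

Assumption 2 follows from condition (i) or (ii) in Theorem 1 of Liu (2018). It gives a geometric drift condition for the chain $(X_t,R_t)$. Compact sets are small and the chain is aperiodic, because a run of $q$ or more observations in $[r_L-1,r_L]$ has a locally uniformly positive density and fixes the regime. By Tweedie (1983), the chain converges in total variation from every state to a unique stationary law. Under this law, (2.2) bounds $E|y_t|^\tau$ uniformly in the thresholds. A *BDAR process* will mean this stationary solution.

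We now define the null hypothesis. Let $A$ be a nonempty subset of $\{1,\dots,q\}$ and let $L\ge1$. Denote by $\mathcal K(A,L)$ the class of Borel transition densities $k(y\mid x)$ such that $k\le L$ and

$$
|k(y\mid x)-k(y'\mid x')|\le L\Big(|y-y'|+\sum_{j}|x_j-x_j'|\Big)
\quad\text{whenever } x_a=x_a' \text{ for all } a\in A.
\tag{2.3}
$$

Let $\mathcal H(A,L)$ be the set of laws of Markov chains of order $q$ with a transition density in $\mathcal K(A,L)$ and any initial distribution. We observe $y_1,\dots,y_n$.

Consider a double autoregression with errors as in Assumption 1, whose coefficients are bounded measurable functions of $(y_{t-a})_{a\in A}$ and whose variance intercept is bounded away from zero. It belongs to $\mathcal H(A,L)$ for large $L$. In particular, $A=\{d\}$ covers threshold models with any number of regimes, smooth transition models, and (2.1) with $r_L=r_U$.

Finally, put

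$$
g(A)=\gcd\{a-b:\ a,b\in A\},
$$

with $g(A)=0$ if $A$ has one element. For example, $g(A)=1$ for $\{1,2\}$ and $\{1,3,6\}$, whereas $g(A)\ne1$ for $\{1\}$, $\{1,3\}$ and $\{1,5,9\}$.

## 3 Tests for the buffer zone

### 3.1 Testing procedures

Fix a level $\alpha\in(0,1)$.

**Test 1.** This test asks whether any null transition density is compatible with the observed block frequencies. Testing through the closure of a family of process laws is an established idea; see Ryabko (2019). The difficulty here is to decide whether a buffered process lies in that closure.

Enumerate as $B_1,B_2,\dots$ the bounded half-open boxes with rational corners in all dimensions at least $q$, and let $m_j$ be the dimension of $B_j$. Put

$$
\hat P_n(B_j)=\frac1n\sum_{t=m_j}^n1\{(y_{t-m_j+1},\dots,y_t)\in B_j\},\qquad
p_m^k(y_1,\dots,y_m)=\prod_{t=q+1}^mk(y_t\mid X_t).
$$

Accept the null if some $k\in\mathcal K(A,L)$ satisfies

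$$
\hat P_n(B_j)\le L^q\int_{B_j}p^k_{m_j}+\Big(\frac{2^{j+1}m_j}{n\alpha}\Big)^{1/2}\quad\text{for all } j,
\tag{3.1}
$$

and reject otherwise. For each $n$ only finitely many of these inequalities can fail, so the test is measurable.

**Test 2.** For $A=\{d\}$ we also give an explicit test. We take $q>d$, since raising $q$ only enlarges the null. A *design* consists of a closed cube $C=I_1\times\dots\times I_q$ of side $h\le1$, an interval $D$ of length at most one, and a number $c\in(0,1)$, all with rational parameters. Number the designs $\iota=1,2,\dots$. For each design there are two steps.

- Locate a jump from the first half of the sample. Let $\hat r$ be the smallest maximizer over $u\in I_d$ of
$$
\Gamma(u)=\sum_{q<t\le n/2}1(X_t\in C,\ y_{t-d}\le u)\{1(y_t\in D)-c\}.
$$

- Compare arrivals from below and from above in the second half. Consider each window $B=\hat r+2^jn^{-1}(l,l+1]$ contained in $I_d$, where $j\ge0$ and $l$ are integers. Among the times $n/2+q+1<t\le n$ with $X_t\in C$ and $y_{t-d}\in B$, let $N_1$ and $N_0$ count those with $y_{t-d-1}$ in the lower and the upper third of $I_{d+1}$, respectively. Let $S_1$ and $S_0$ count those among them with $y_t\in D$.

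Put $v=2^jh^{q-1}$ and $\beta=\alpha/\{3\cdot2^{\iota+|l|}(j+1)(j+2)\}$. With the convention $0/0=0$, reject if some design and window give

$$
T:=\frac{|S_1N_0-S_0N_1|}{N_0+N_1}>2qL^{q+1}hv+\Big\{\frac{4(q+1)L^qv}{\beta}\Big\}^{1/2}.
\tag{3.2}
$$

### 3.2 Level and asymptotic power

**Theorem 1.** *Test 1 has level $\alpha$ on $\mathcal H(A,L)$ for every $n$. It rejects for all large $n$, almost surely, in each of the following cases.*

*(i) $g(A)\neq1$, and the data come from a proper BDAR process satisfying Assumptions 1 and 2.*

*(ii) $A$ has one element, and the data come from a stationary ergodic process that is not Markov of order $q$.*

Part (i) needs no discontinuity condition. It applies whether the regimes differ in the mean, in the variance, or in both.

The next result shows how narrow a detectable buffer zone can be. Fix $f$ and the coefficients, subject to Assumptions 1 and 2. Let $P_n$ be the BDAR law with thresholds $r_{L,n}<r_{U,n}$, both tending to a number $r$, and put $\lambda_n=r_{U,n}-r_{L,n}$.

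**Theorem 2.** *Let $A=\{d\}$ and $q>d$. Test 2 has level $\alpha$ on $\mathcal H(A,L)$ for every $n$.*

*(i) Suppose that $\kappa_0(\cdot\mid x^\circ)\ne\kappa_1(\cdot\mid x^\circ)$ for some $x^\circ$ with $x^\circ_d=x^\circ_{d+1}=r$. If $n\lambda_n\to\infty$, the power of Test 2 under $P_n$ tends to one.*

*(ii) Suppose that $L$ is large enough for $\mathcal H(A,L)$ to contain the two-regime threshold models with the given $f$ and coefficients. If $n\lambda_n$ is bounded, then for any tests the sum of the size and the type II error under $P_n$ has a positive lower limit. This limit is at least one if $n\lambda_n\to0$.*

The rate $1/n$ is that of threshold estimation in a correctly specified parametric model (Chan, 1993; Liu, 2018). The lower bound uses a single threshold model with known coefficients. Hence allowing arbitrarily many regimes and an unknown error law under the null costs nothing in rate.

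## 4 Threshold models that imitate a buffer zone

**Theorem 3.** *Suppose that $g(A)=1$. Let $P$ be the law of a BDAR process that satisfies Assumptions 1 and 2 and has delay $d\in A$. There is $L_0<\infty$ such that, for every $n$ and every test $\psi:\mathbb R^n\to[0,1]$,*

$$
E_P\psi\le\sup_{Q\in\mathcal H(A,L_0)}E_Q\psi .
$$

*This remains true when the supremum is restricted to stationary, uniformly ergodic chains with positive transition densities. The constant $L_0$ does not depend on $n$, $r_L$ or $r_U$.*

Theorems 1 and 3 together give the criterion announced in the introduction.

**Corollary.** *Let $P$ be a proper BDAR law satisfying Assumptions 1 and 2, with delay in $A$. A consistent level $\alpha$ test of $\mathcal H(A,L)$ against $P$ exists for every $L$ if and only if $g(A)\ne1$.*

The choice $A=\{1,\dots,q\}$ concerns the Markov hypothesis itself, with smoothness assumed only in the new observation. For $q=1$, this hypothesis can be tested consistently against every stationary ergodic alternative that is not first-order Markov. For each $q\ge2$ and large $L$, there are non-Markov alternatives against which no test has power above its size. Indeed, a proper BDAR process is not Markov of order $q$, since both regimes remain possible when the last $q$ observations lie in the buffer zone.

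The imitation does not require unusual noise. Let $\mathcal G(\sigma)$ be the set of laws of

$$
y_t=m(X_t)+\sigma e_t,
$$

with $m$ a Borel function, $e_t$ independent standard normal variables, and any initial distribution.

**Theorem 4.** *Let $P$ be a proper BDAR law with normal errors that satisfies Assumption 2.*

*(i) If $q\ge2$, there is $c>0$ such that, whenever $0<\sigma_n^2\le c/\log n$, all tests $\psi_n$ satisfy*
$$
\limsup_{n\to\infty}\Big\{E_P\psi_n-\sup_{Q\in\mathcal G(\sigma_n)}E_Q\psi_n\Big\}\le0 .
$$

*(ii) If $q=1$ and $\sigma_n^2\ge c/\log n$ for some $c>0$, there are tests whose size on $\mathcal G(\sigma_n)$ tends to zero and whose power under $P$ tends to one.*

## 5 An example and the scope of the results

The model that Liu (2018) fitted to weekly Hang Seng returns has order three and delay one. It satisfies (2.2) with $\tau=2$ and $(c_1,c_2,c_3)=(0.56,0.24,0.15)$. Suppose that it generates the data, with errors as in Assumption 1. For any fixed $L$, a long record will rule out all chains in $\mathcal H(\{1\},L)$, and even all chains in $\mathcal H(\{1,3\},L)$. For large $L$, no record can rule out $\mathcal H(\{1,2\},L)$. Evidence for a buffer zone is therefore relative to a stated set of threshold lags.

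Tests 1 and 2 require a value of $L$ and have conservative constants. They establish what is detectable, and are not tuned for samples of a few hundred observations. The competitors in Theorem 3 have finitely many regimes, but their number grows with $n$, and their densities have no common positive lower bound. The theorem does not exclude tests between parametric models with a fixed number of regimes, such as those of Ma, Li and Tong (2025).

## 6 Appendix

Let $\mathcal F_t$ be generated by the observations up to time $t$, including those before the sample.

### 6.1 Two lemmas

**Lemma 1.** *If $\xi_t$ is $\mathcal F_t$-measurable and $m\ge1$, then*
$$
E\Big[\sum_t\{\xi_t-E(\xi_t\mid\mathcal F_{t-m})\}\Big]^2\le2m\sum_tE\xi_t^2 .
$$

*Proof.* Centred terms at distance $m$ or more are orthogonal. Apply $2ab\le a^2+b^2$ to the other pairs. ∎

We call $\sum_tE(\xi_t\mid\mathcal F_{t-m})$ the *compensator* of $\sum_t\xi_t$. The next lemma is an elementary instance of compensated compactness (Murat, 1978).

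**Lemma 2.** *Let $S_1,\dots,S_J$ be disjoint sets of coordinates of $\mathbb R^m$. Suppose that the functions $f_{n,j}$ are uniformly bounded, and uniformly Lipschitz in the coordinates outside $S_j$. If $f_{n,j}\to f_j$ weak-star in $L^\infty$ for each $j$, then $\prod_jf_{n,j}\to\prod_jf_j$ weak-star.*

*Proof.* On a cube of side $h$, the function $f_{n,j}$ is within $O(h)$ of a function of the coordinates in $S_j$ alone. The average of the product over the cube therefore differs from the product of the averages by $O(h)$, uniformly in $n$. The same relation holds between any weak-star limit point of the products and the functions $f_j$. Let $h\to0$ and apply the Lebesgue differentiation theorem. ∎

### 6.2 Proof of Theorem 1

Under a null law with transition density $k$, a block of length $m$ has conditional density at most $L^qp_m^k$ given its past. By Lemma 1 and Chebyshev's inequality, the $j$th inequality in (3.1) fails for this $k$ with probability at most $\alpha2^{-j}$. This proves the level.

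Now let $P$ be stationary and ergodic. Almost surely, $\hat P_n(B_j)\to P(B_j)$ for all $j$. If the test accepts infinitely often at one such sample point, there is a sequence $k_n\in\mathcal K(A,L)$ with

$$
P(B_j)\le L^q\liminf_n\int_{B_j}p_{m_j}^{k_n}\quad\text{for all }j.
\tag{6.1}
$$

We show that (6.1) is impossible in cases (i) and (ii).

*Step 1: a factorized limit.* In both cases $A$ lies in one residue class $a$ modulo some $g\ge2$. Let $S$ be the set of indices congruent to 1 modulo $g$. Write $p_m^k=F_m^kG_m^k$, where $F_m^k$ collects the factors $k(y_t\mid X_t)$ with $t-a\in S$. By (2.3), $F_m^k$ is Lipschitz in the coordinates outside $S$, and $G_m^k$ is Lipschitz in those in $S$.

Along a subsequence, $F_m^{k_n}\to F_m$ and $G_m^{k_n}\to G_m$ weak-star for every $m\ge q$. Lemma 2 gives $p_m^{k_n}\to p_m:=F_mG_m$. By (6.1), $(y_1,\dots,y_m)$ has a density $\pi_m$ under $P$, and almost everywhere

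$$
\pi_m\le L^qp_m,\qquad\int p_{m+1}\,dy_{m+1}\le p_m .
\tag{6.2}
$$

The second inequality follows by first integrating over a bounded interval and passing to the limit.

*Step 2: the predictive densities merge.* This is the argument of Blackwell and Dubins (1962). By (6.2), $Z_m=(p_m/\pi_m)(y_1,\dots,y_m)$ is a supermartingale under $P$, conditionally on $y_1,\dots,y_q$, and $Z_m\ge L^{-q}$. It thus has a finite positive limit almost surely.

For fixed $\ell$ and $z\in\mathbb R^\ell$, put

$$
\pi_{m,\ell}(z)=\frac{\pi_{m+\ell}(y_1,\dots,y_m,z)}{\pi_m(y_1,\dots,y_m)},
$$

and define $p_{m,\ell}$ in the same way. Since $\int p_{m,\ell}\le1$,

$$
E\int|\pi_{m,\ell}-p_{m,\ell}|\le2E\int(\pi_{m,\ell}-p_{m,\ell})^+=2E(1-Z_{m+\ell}/Z_m)^+\to0 .
\tag{6.3}
$$

*Step 3: case (ii).* Here each factor of $p_m^k$ has a single unrestricted coordinate, and these coordinates are distinct. Pass to a further subsequence with $k_n\to k$ weak-star. Lemma 2 gives $p_m=p_m^k$, so $p_{m,1}=k(\cdot\mid X_{m+1})$. By (6.3), stationarity and martingale convergence, the conditional law of $y_t$ given its whole past has density $k(\cdot\mid X_t)$. Thus $P$ is Markov of order $q$, a contradiction.

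*Step 4: a four-point inequality.* Let $m$ be a multiple of $g$, so that $m+1\in S$ and $m+2\notin S$. Let $\mathbf e_1,\mathbf e_2$ be the first two unit vectors of $\mathbb R^\ell$. For $h>0$ and $y\in\mathbb R^m$,

$$
F^k_{m+\ell}(y,z)\le L^\ell F^k_m(y),\qquad
|F^k_{m+\ell}(y,z+h\mathbf e_2)-F^k_{m+\ell}(y,z)|\le\ell L^\ell h\,F^k_m(y).
$$

The same bounds hold for $G^k$, with $\mathbf e_1$ in place of $\mathbf e_2$. They amount to linear inequalities and so pass to weak-star limits.

Write $p_{m,\ell}=FG$, where $F=F_{m+\ell}/F_m$ and $G=G_{m+\ell}/G_m$. Almost surely, $H=p_{m,\ell}$ satisfies

$$
|H(z)H(z+h\mathbf e_1+h\mathbf e_2)-H(z+h\mathbf e_1)H(z+h\mathbf e_2)|\le4\ell L^{4\ell}h
\tag{6.4}
$$

for all rational $h>0$ and almost all $z$. Indeed, each of the two products is within $2\ell L^{4\ell}h$ of $F(z)G(z)F(z+h\mathbf e_1)G(z+h\mathbf e_2)$.

Let $\mathcal S$ be the set of $H\in L^1(\mathbb R^\ell)$ with this property. It is closed, because an $L^1$-convergent sequence has a subsequence that converges almost everywhere.

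*Step 5: case (i).* Take $\ell=q+3$. Let $\Pi_m$ be the conditional density of $(y_{m+1},\dots,y_{m+\ell})$ given $\mathcal F_m$ under the BDAR law. It equals $\pi_{m,\ell}$ once one of $y_1,\dots,y_{m+1-d}$ lies outside the buffer zone, an event whose probability tends to one. By (6.3), $\operatorname{dist}(\Pi_m,\mathcal S)\to0$ in probability along multiples of $g$. Stationarity then forces $\Pi_m\in\mathcal S$ almost surely.

We show that $\Pi_m\notin\mathcal S$ on the event $y_m\le r_L$, which has positive probability. Take $z_1=z_2=r_U$ and $z_3,\dots,z_{\ell-1}\in(r_L,r_U)$. For values near this point, the regime at time $m+t$ is as follows:

- for $t\le d$, it does not depend on $z$;
- for $t=d+1$, it is 1 exactly when $z_1\le r_U$;
- for $d+2\le t\le\ell$, it is 1 exactly when both $z_1\le r_U$ and $z_2\le r_U$.

Hence $\Pi_m$ has positive limits $\Pi^{--},\Pi^{-+},\Pi^{+-},\Pi^{++}$ at this point from the four quadrants in $(z_1,z_2)$, and

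$$
\frac{\Pi^{--}\Pi^{++}}{\Pi^{-+}\Pi^{+-}}=\prod_{t=d+2}^{\ell}\frac{\kappa_1(z_t\mid X_{m+t})}{\kappa_0(z_t\mid X_{m+t})}.
\tag{6.5}
$$

In the last factor, $X_{m+\ell}=(z_{\ell-1},\dots,z_3)$ ranges over an open cube. The polynomial pairs $(\mu_0,s_0^2)$ and $(\mu_1,s_1^2)$ are distinct, so we can choose $X_{m+\ell}$ where the two regime densities differ. Their ratio is then not constant in $z_\ell$, and we can choose $z_\ell$ so that (6.5) is not one.

Now apply (6.4) at points whose first two coordinates lie in $(r_U-h,r_U)$ and whose other coordinates are within $h$ of the chosen ones. These points form a set of positive measure. As $h\to0$, the left side tends uniformly to a positive number and the right side tends to zero. This contradiction completes the proof. ∎

### 6.3 Proof of Theorem 2

Compensators in this proof are taken with $m=q+1$.

*Level.* Condition on the first half of the sample, and fix a design and a window $B$. Given $\mathcal F_{t-q-1}$, the vector $X_t$ has a density that is a product of $q$ transition densities. This density is at most $L^q$. It is also $qL^q$-Lipschitz in $x_d$, because $y_{t-d}$ does not occupy lag $d$ before time $t$.

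Let $b(x)=\int_Dk(y\mid x)\,dy$. Let $\bar b(x_d)$ be its value when the other coordinates are at the centre of $C$, and let $\theta$ be the average of $\bar b$ over $B$. On $C$ we have $|b-\bar b|\le qLh$. Since $\int_B(\bar b-\theta)=0$, the integral over $x_d\in B$ of $\bar b-\theta$ against the density of $X_t$ is at most $qL^q|B|^2$ in absolute value.

Each summand of $S_i-\theta N_i$ therefore has conditional mean at most $2qL^{q+1}|B|h^q$ in absolute value. Its second moment is at most $L^q|B|h^{q-1}$. Since $v=n|B|h^{q-1}$, Lemma 1 shows that $\max_i|S_i-\theta N_i|$ exceeds the right side of (3.2) with probability at most $\beta$. Finally, $T\le\max_i|S_i-\theta N_i|$, and the numbers $\beta$ sum to at most $\alpha$.

*Proof of (i).* Fix $\epsilon>0$. By the uniform moment bound, there is $M_0$ with $P_n(\|X_t\|>M_0)\le\epsilon$ for all $n$. For large $n$, Markov's inequality gives an event $\Omega_n$ of probability at least $1-4\epsilon$ on which each half of the sample contains at least $n/8$ usable times with $\|X_{t-q}\|\le M_0$.

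At these times, the conditional density of $X_t$ is at least some $\gamma>0$ on $\{\|x-x^\circ\|_\infty\le1\}$. At all times it is at most some constant $C_1$.

By continuity, there are $D$, $c$ and $\delta>0$ such that

$$
\int_D\kappa_1(y\mid x)\,dy\ge c+\delta,\qquad\int_D\kappa_0(y\mid x)\,dy\le c-\delta
\tag{6.6}
$$

for $x$ near $x^\circ$. Choose a design with this $D$ and $c$, such that (6.6) holds on $C$, each $x_j^\circ$ is interior to the middle third of $I_j$, and $2qL^{q+1}h\le\delta\gamma/48$. For large $n$, the buffer zone lies inside the middle thirds of $I_d$ and $I_{d+1}$.

We first locate $\hat r$, dropping $n$ from the thresholds. Put $a=\delta\gamma/(16C_1)$ and $u_i=r_U+\lambda_n(1+a)^i$ for $i\ge0$. For $u\in[u_i,u_{i+1}]\cap I_d$,

$$
\Gamma(u)-\Gamma(r_U)\le\Gamma(u_i)-\Gamma(r_U)+\sum_{q<t\le n/2}1(X_t\in C,\ u_i<y_{t-d}\le u_{i+1}).
$$

Above $r_U$ the regime is 0. On $\Omega_n$, the compensator of the right side is therefore at most $-\delta\gamma h^{q-1}n\lambda_n(1+a)^i/16$. By Lemma 1, the centred part has second moment $O\{n\lambda_n(1+a)^i\}$.

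Apply Chebyshev's inequality and sum over $i$. Outside $\Omega_n^c$ and an event of probability $O\{1/(n\lambda_n)\}$, we obtain $\hat r<r_U+\lambda_n$. The same argument below $r_L$ gives $\hat r>r_L-\lambda_n$.

Choose $j$ with $\lambda_n/4<2^j/n\le\lambda_n/2$. When $\hat r$ satisfies these bounds, some window with $|l|\le8$ lies in $(r_L,r_U]$. It is determined by the first half of the sample. For this window, $v\asymp n\lambda_n\to\infty$, and every time counted by $N_i$ has $R_t=i$. By Lemma 1 and (6.6), on $\Omega_n$,

$$
N_i\ge\gamma v/24-O_p(\sqrt v),\quad
S_1\ge(c+\delta)N_1-O_p(\sqrt v),\quad
S_0\le(c-\delta)N_0+O_p(\sqrt v).
$$

It follows that

$$
T\ge\delta\min(N_0,N_1)-O_p(\sqrt v)\ge\delta\gamma v/24-O_p(\sqrt v).
$$

The critical value in (3.2) is at most $\delta\gamma v/48+O(\sqrt v\log v)$. The lower limit of the power is thus at least $1-4\epsilon$, and $\epsilon$ was arbitrary.

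*Proof of (ii).* Let $Q_n$ be the threshold model with the same regimes, threshold $r_U$, and the same law of $X_1$ as under $P_n$. The two laws agree on the event that none of $y_{1-d},\dots,y_n$ lies in $(r_L,r_U]$. Hence

$$
E_{Q_n}\psi+E_{P_n}(1-\psi)\ge\Big(1-\lambda_n\max_i\sup\kappa_i\Big)^{n+d}
$$

for every test $\psi$ and large $n$. Both assertions follow. ∎

### 6.4 Proof of Theorem 3

The construction uses the one-time pad (Shannon, 1949), in the manner of perfectly secure steganography (Cachin, 2004). Averaging over many null laws, each with its own fine structure, follows an idea of Shah and Peters (2020). We first show how to write a symbol into an observation without changing its average law.

**Lemma 3.** *Let $M\ge3$. For small $\eta>0$ there are transition densities $\kappa_i^w$, $w\in\mathbb Z_M$, $i=0,1$, such that:*

*(a) $M^{-1}\sum_w\kappa_i^w=\kappa_i$;*

*(b) $\kappa_i^w(y\mid x)=0$ unless $y/\eta\in[w-\frac18,w+\frac98]$ modulo $M$;*

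*(c) $\kappa_i^w\le2M\kappa_i$, and $\kappa_i^w$ is Lipschitz in $(y,x)$;*

*(d) all the $\kappa_i^w$ satisfy Assumption 2 with a common set of constants.*

*Proof.* Drop the index $i$. Let $\chi_w$ be the $M\eta$-periodic function that equals one for $y/\eta\in[w+\frac18,w+\frac78]$, vanishes outside the set in (b), and is linear in between. Then $\sum_w\chi_w=1$.

If $u$ is $M\eta$-periodic with mean $\bar u$, and $V$ and $V'$ are integrable, integration by parts gives

$$
\Big|\int Vu-\bar u\int V\Big|\le2M\eta\|u\|_\infty\int|V'|.
\tag{6.7}
$$

Define

$$
\zeta_w(x)=\frac{\sum_{j=0}^{w-1}\big(\int\kappa\chi_j\,dy-M^{-1}\big)}{\int\kappa\chi_{w-1}\chi_w\,dy},
$$

so that $\zeta_0=\zeta_M=0$. By (6.7), the numerator is $O(\eta)$ and the denominator is $1/(24M)+O(\eta)$, uniformly in $x$. Both are Lipschitz in $x$. For small $\eta$, therefore, $\zeta_w$ is Lipschitz and $|\zeta_w|\le1/2$. Put

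$$
\kappa^w=M\kappa\,\chi_w\,(1+\zeta_w\chi_{w-1}-\zeta_{w+1}\chi_{w+1}).
$$

This function is nonnegative, and it integrates to one by the definition of $\zeta_w$. The correction terms cancel in the sum over $w$. This proves (a)–(c).

For fixed $x$, the ratio $\kappa^w/\kappa$ is periodic, is bounded by $2M$, and has mean $1+O(\eta)$. Apply (6.7) with $V=(1+y^2)^{\tau/2}\kappa$. Assumption 1 gives $\int|V'|=O(1+\sum_j|x_j|^\tau)$. Thus (2.2) holds for $\kappa^w$ with a larger $c_0$ and with $c_j+O(\eta)$ in place of $c_j$, which proves (d). ∎

*Step 1: symbols and readings.* Since $g(A)=1$, there are two nonempty finite sequences of positive differences of elements of $A$ whose sums are $\nu$ and $\nu+1$, for some $\nu$. Call them the short and the long *route*, and call their terms *hops*.

Let $\mathcal E$ be the set of hops, with repetitions counted separately. Hop $e$ has length $\ell_e=b_e-a_e$, where $a_e<b_e$ belong to $A$. Let $e'$ and $e''$ be the last hops of the short and the long route.

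Apply Lemma 3 with $M=4\cdot8^{|\mathcal E|}$. Write a symbol $W\in\mathbb Z_M$ in mixed radix, with one digit $W^0\in\mathbb Z_4$ and one digit $W^e\in\mathbb Z_8$ for each hop.

Take a Lipschitz partition of unity $\{\omega_w\}$, with $\omega_w(y)=0$ unless $y/\eta\in(w-\frac34,w+\frac34)$ modulo $M$. A *reading* of $y$ is a random symbol drawn with probabilities $\omega_w(y)$. If $y$ is within $\eta/8$ of the set in Lemma 3(b), its reading is $w$ or $w+1$. Each digit is then read with error 0 or 1 modulo its base. Consequently, if a digit equals $2I+U$ and $U$ is known, then $I$ is recovered exactly: subtract $U$ from the reading, reduce modulo the base, halve, and round down.

*Step 2: the transition rule.* Attach a *pad* $U_s\in\mathbb Z_8^{\mathcal E}$ to each time $s$, and fix $\gamma\in(0,1)$. Given $X_t$ and $(U_{t-a})_{a\in A}$, generate $y_t$ as follows. Sums and differences of digits are reduced modulo their base.

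1. Take readings $\hat W_{t-j}$ of $y_{t-j}$ for $1\le j\le q$. For each hop, put $V_t^e=\lfloor(\hat W^e_{t-\ell_e}-U^e_{t-b_e})/2\rfloor$.
2. Compute $R_t$ by the rule in (2.1), with $\lfloor(\hat W^0_{t-1}-V_t^{e''})/2\rfloor$ in place of $R_{t-1}$.
3. Draw a key $K_t$ uniformly from $\mathbb Z_4$. Put $I_t^e=K_t$ if $e$ is the first hop of its route. Otherwise put $I_t^e=V_t^{e^-}$, where $e^-$ is the preceding hop. Form the symbol
$$
W_t^e=2I_t^e+U^e_{t-a_e},\qquad W_t^0=2R_t+V_t^{e'}.
$$
4. With probability $1-\gamma$, draw $y_t$ from $\kappa^{W_t}_{R_t}(\cdot\mid X_t)$. Otherwise draw it from $f$, and call this a *reset*.

We use the rule in two ways. In the *ideal chain*, the pads are independent and uniform. In the *$\Theta$-chain*, $U_s=\Theta(y_s)$ for a step function $\Theta:\mathbb R\to\mathbb Z_8^{\mathcal E}$. Both start from the same $q$ distinct values.

The $\Theta$-chain is Markov of order $q$, with transition density

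$$
k_\Theta(y\mid x)=\gamma f(y)+\frac{1-\gamma}4\sum_{K,\hat w_1,\dots,\hat w_q}\ \prod_{j=1}^q\omega_{\hat w_j}(x_j)\ \kappa_i^w(y\mid x).
$$

In each term, $(i,w)$ depends on $x$ only through $(x_a)_{a\in A}$, because $d\in A$. Hence $k_\Theta\in\mathcal K(A,L_0)$, with $L_0$ independent of $\Theta$, $\gamma$ and the thresholds.

Since $k_\Theta\ge\gamma f$, Doeblin's condition holds. The chain has a unique stationary law $Q_\Theta$, and its total variation distance from stationarity after $t$ steps is at most

$$
(1-\gamma^q)^{\lfloor t/q\rfloor}.
\tag{6.8}
$$

*Step 3: the ideal chain becomes a BDAR chain.* Condition on the history before a time $t_0$, and suppress resets from $t_0$ on. We claim that $(X_t,R_t)$, for $t\ge t_0+q+\nu$, has exactly the transitions of (2.1).

Let $t\ge t_0+q$. The pad component $U^e_{t-a_e}$ is fresh and is used only twice. At time $t$ it makes $W_t^e$ uniform and independent of everything generated so far, including $I_t^e$. At time $t+\ell_e$ it is subtracted again, and Step 1 gives $V^e_{t+\ell_e}=I_t^e$. The law of the process is therefore unchanged if these digits $W_t^e$ are drawn independently and uniformly, and $I_t^e$ is handed directly to time $t+\ell_e$.

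In this description, a key $K_s$ with $s\ge t_0+q$ arrives along the two routes as

$$
V^{e'}_{s+\nu}=V^{e''}_{s+\nu+1}=K_s .
$$

It affects no observation before time $s+\nu$ and no regime up to time $s+\nu$. For $t=s+\nu$, the digit $W^0_t=2R_t+K_s$ is thus uniform, and the whole symbol $W_t$ is uniform given the earlier observations and the regimes up to time $t$. By Lemma 3(a), $y_t$ has conditional density $\kappa_{R_t}(\cdot\mid X_t)$. At time $t+1$, the same key recovers $R_t$ exactly. This proves the claim.

*Step 4: approach to the stationary BDAR law.* Let $\rho_m(x,i)$ be the total variation distance from stationarity of the BDAR chain, $m$ steps after a start at $(x,i)$. Then $\rho_m\to0$ pointwise.

In the ideal chain with resets, Lemma 3(d) bounds $E|y_t|^\tau$ uniformly in $t$ and $\gamma$. For $t>q$, the density of $X_t$ is also uniformly bounded. Tightness and dominated convergence give

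$$
\sup_{t>q,\ \gamma}E\rho_m(X_t,R_t)\to0\qquad(m\to\infty).
\tag{6.9}
$$

Fix $n$ and $\delta>0$. Choose $m$ so that the supremum in (6.9) is below $\delta$. Next choose $\gamma$ with $(q+\nu+m+n)\gamma<\delta$. Finally choose $t^*>q+\nu+m$ so that (6.8) is below $\delta$ at $t=t^*$.

Apply Step 3 with $t_0=t^*+1-m-q-\nu$. A reset occurs between $t_0$ and $t^*+n$ with probability less than $\delta$. The ideal law of $(y_{t^*+1},\dots,y_{t^*+n})$ is therefore within $2\delta$ of the law of $n$ observations under $P$.

*Step 5: replacing the pads.* Partition $\mathbb R$ into finitely many intervals, and give $\Theta$ independent uniform values on them. Reveal the value on an interval when that interval is first visited. This couples the $\Theta$-chain with the ideal chain until two observations, initial values included, fall in the same interval.

In the ideal chain, $y_{1-q},\dots,y_{t^*+n}$ are almost surely distinct. For a partition that is fine enough on a large enough bounded set, the coupling thus fails with probability less than $\delta$. Combining this with Step 4 and (6.8),

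$$
E_P\psi\le E_\Theta E_{Q_\Theta}\psi+4\delta\le\sup_\Theta E_{Q_\Theta}\psi+4\delta .
$$

Each $Q_\Theta$ belongs to $\mathcal H(A,L_0)$ and has the additional properties in the theorem. Since $\delta$ is arbitrary, the proof is complete. ∎

### 6.5 Proof of Theorem 4

*Proof of (i).* Take $A=\{1,\dots,q\}$ and $\sigma^2\le\min_i\alpha_{i0}/2$. Let $\tilde\kappa_i$ be the normal regime density with $\alpha_{i0}-\sigma^2$ in place of $\alpha_{i0}$. The bound on $\int|\partial_y\tilde\kappa_i|\,dy$ is uniform in $\sigma$, so parts (a)–(c) of Lemma 3 hold for $\tilde\kappa_i$ with one $\eta$ for all such $\sigma$.

Use the rule of Section 6.4, with its fourth item replaced by the following: draw $m_t$ from $\tilde\kappa^{W_t}_{R_t}(\cdot\mid X_t)$ and set $y_t=m_t+\sigma e_t$. Enlarge each pad by a component that is uniform on $[0,1]$. Generate the readings, the key and $m_t$ at time $t$ from this component of $U_{t-1}$. In the $\Theta$-chain, $m_t$ is then a Borel function of $X_t$. This chain and all its time shifts therefore belong to $\mathcal G(\sigma)$.

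Compare the ideal chain with a corrected chain, which reads $m_s$ instead of $y_s$ whenever $|\sigma e_s|>\eta/8$. The two agree up to time $2n$, except with probability at most

$$
4n\exp\{-\eta^2/(128\sigma^2)\}.
$$

This tends to zero when $\sigma_n^2\le c/\log n$ with $c=\eta^2/256$.

In the corrected chain, decoding is exact, and adding $\sigma e_t$ turns $\tilde\kappa_i$ into $\kappa_i$. By Step 3, it is a BDAR chain from time $1+q+\nu$ on. Before that time, its conditional densities are at most $2M(\kappa_0+\kappa_1)$. Its state at time $1+q+\nu$ is therefore tight and has a bounded density, uniformly in $\sigma$.

As in (6.9), the total variation distance between the law of $(y_{n+1},\dots,y_{2n})$ and the law of $n$ observations under $P$ tends to zero. Step 5, with a partition depending on $n$, completes the proof.

*Proof of (ii).* Choose $x^\circ\in(r_L,r_U)$ at which the regime densities differ, and choose $D$ and constants as in (6.6). Let $B$ be the interval of length $n^{-1/2}$ centred at $x^\circ$. Among the times with $y_{t-1}\in B$, let $N_1$ count those with $y_{t-2}\le r_L$, and let $N_0$ count those with $y_{t-2}>r_U$. Define $S_i$ and $T$ as in Test 2, and reject when $T>n^{1/3}$.

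A null transition density is bounded and Lipschitz in $y$, with a constant $L_n=O(\log n)$. Let $\theta$ be the average over $x\in B$ of $\int_Dk(y\mid x)\,dy$. As in Section 6.3, now with $m=2$, the compensator of $S_i-\theta N_i$ is at most $nL_n|B|^2=L_n$ in absolute value. The centred part has second moment at most $4L_n\sqrt n$. By Chebyshev's inequality, the size tends to zero.

Under $P$, the ergodic theorem applied to the compensators, together with Lemma 1, shows that each $N_i/\sqrt n$ converges in probability to a positive constant. As in Section 6.3, $T\ge\delta\min(N_0,N_1)-O_p(n^{1/4})$. The power therefore tends to one. ∎
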